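\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\Bel}{Below}
\DeclareMathOperator{\Ab}{Above}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\loss}{loss}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}

\title{Setwise Kemeny Aggregation for Every Set Size:\\
NP-Completeness and an Efficient Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ rankings of $m$ candidates, the $k$-wise Kemeny rule returns a ranking that minimizes the number of top-choice disagreements on sets of at most $k$ candidates. Gilbert, Portoleau and Spanjaard proved the problem NP-complete for constant $k$, left the case $k=m$ open, and gave a 2-approximation algorithm. We prove NP-completeness for every polynomial-time computable choice of $k=k(m)$ between $2$ and $m$, when the number of voters is unrestricted. The proof also establishes the hardness conjectured by Lu and Boutilier for the unavailable candidate model, at every fixed rational probability in $(0,1)$. For a fixed number $n\ge3$ of voters, the problem is NP-complete if $k\le m^{1-\varepsilon}$, but polynomial if $k=\Omega(m)$. We then replace the factor 2 by $1+\varepsilon$, with $k$ part of the input. A randomized algorithm achieves this ratio in expectation, in expected time $g(\varepsilon)(nm)^{O(1)}$. A deterministic one achieves it in polynomial time for each fixed $\varepsilon$.
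\end{abstract}

\section{Introduction}

In rank aggregation, each of $n$ voters ranks the same $m$ candidates, and a single consensus ranking has to be chosen. The Kemeny rule chooses one that contradicts the voters on as few pairs of candidates as possible. A ranking, however, prescribes a choice from every set of candidates, and not only from pairs. Building on work of Baldiga and Green~\cite{BG} and of Lu and Boutilier~\cite{LB}, Gilbert, Portoleau and Spanjaard~\cite{GPS} proposed to count the disagreements about the top choice in all sets of at most $k$ candidates. Minimizing this count is the \emph{$k$-wise Kemeny aggregation problem} ($k$-KAP). A small variant of an example of Baldiga and Green shows the effect of $k$.

\begin{example}
Three voters report $a\succ b\succ c$, three report $c\succ b\succ a$, and one reports $b\succ a\succ c$. For $k=2$ the consensus is $b\succ a\succ c$. For $k=3$ this ranking has 15 disagreements, and the consensus is $a\succ b\succ c$, with 14.
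\end{example}

Gilbert et al.\ showed that the decision version of $k$-KAP is NP-complete for each \emph{constant} $k$, and asked what happens for $k=m$. Their reduction adds candidates until all pairwise disagreements have almost the same weight. This is impossible for $k=m$, where the weight of a position halves at each step down the ranking. They also gave a 2-approximation algorithm, which to our knowledge is the best published guarantee valid for all $k$. This paper strengthens both results.

Section~\ref{sec:prelim} gives the definitions and discusses earlier work. Section~\ref{sec:complexity} proves NP-completeness for \emph{every} polynomial-time computable function $k(m)$ with $2\le k(m)\le m$, the number of voters being unrestricted (Theorem~\ref{thm:all}). It also shows that the picture changes for a fixed number $n\ge3$ of voters: hardness persists for $k\le m^{1-\varepsilon}$, whereas an exact algorithm runs in time $2^{m^{o(1)}}$ for $k=m^{1-o(1)}$ and in polynomial time for $k=\Omega(m)$ (Theorem~\ref{thm:fixed}). Section~\ref{sec:scheme} gives a randomized efficient approximation scheme and a deterministic polynomial-time approximation scheme (PTAS), both with $k$ part of the input (Theorem~\ref{thm:scheme}).

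\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and Definitions}

Let $C$ be a set of $m\ge2$ candidates. A profile lists one ranking $r_v$ of $C$ for each of $n$ voters $v$. For a ranking $r$, we write $\Bel_r(c)$ and $\Ab_r(c)$ for the sets of candidates strictly below and above $c$. We write $\tp_r(S)$ for the highest candidate of $S$, and $r|_S$ for the restriction of $r$ to $S$. In subscripts, $v$ stands for $r_v$. A \emph{suffix} of $r$ is the set of its last $j$ candidates, for some $0\le j\le m$, and a \emph{prefix} is the complement of a suffix.

\begin{definition}[\cite{GPS}]
Let $2\le k\le m$. The $k$-wise Kendall tau distance $\delta(r,r')$ is the number of nonempty sets $S\subseteq C$ with $|S|\le k$ and $\tp_r(S)\ne\tp_{r'}(S)$.
\end{definition}

This is a metric. For $k=2$ it is the Kendall tau distance, which we denote by $\kappa$. Put $\cost(r)=\sum_v\delta(r,r_v)$ and $\OPT=\min_r\cost(r)$. The problem $k$-KAP asks for a \emph{consensus ranking}, that is, a ranking of cost $\OPT$. The problem $k$-KAP-DEC asks whether $\OPT\le\tau$ for a given integer $\tau$.

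We use throughout the functions
\[
f(t)=\sum_{i=0}^{k-1}\binom ti,\qquad h(t)=f(t+1)-f(t)=\sum_{i=0}^{k-2}\binom ti .
\]
The \emph{value} of $c$ in $r$ is $\varphi_r(c)=f(|\Bel_r(c)|)$. It is the number of sets of size at most $k$ whose top choice in $r$ is $c$. Counting the sets whose top choice is $c$ in both $r$ and $r_v$ gives (see also \cite[Eq.~(2)]{ACP})
\begin{equation}\label{eq:formula}
\delta(r,r_v)=\sum_{c\in C}\Bigl[\varphi_v(c)-f\bigl(|\Bel_r(c)\cap\Bel_v(c)|\bigr)\Bigr].
\end{equation}
In particular, $k$-KAP-DEC is in NP.

For disjoint sets $B,D\subseteq C$ and a ranking $\rho$ of $B$, let
\[
\len(\rho,D)=\sum_v\sum_{c\in B}\Bigl[\varphi_v(c)-f\bigl(|(D\cup\Bel_\rho(c))\cap\Bel_v(c)|\bigr)\Bigr].
\]
Consider a chain $C=S_0\supsetneq S_1\supsetneq\dots\supsetneq S_q=\emptyset$ of suffixes of $r$, with \emph{blocks} $B_i=S_{i-1}\setminus S_i$. By~\eqref{eq:formula},
\begin{equation}\label{eq:chain}
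\cost(r)=\sum_{i=1}^q\len(r|_{B_i},S_i).
\end{equation}
Both of our algorithms are shortest path computations based on~\eqref{eq:chain}. They refine the dynamic program of~\cite{GPS}, which visits all $2^m$ subsets. We need three basic facts.

\begin{lemma}\label{lem:f}
\begin{enumerate}
\item[(a)] We have $1\le h\le f$, the function $h$ is nondecreasing and convex, and $h/f$ is nonincreasing.
\item[(b)] For $t\ge1$, let $\mu_t=t\,h(t-1)/f(t)$. Then
\[
\mu_t\ge\frac{\min\{k-1,t\}}2\qquad\text{and}\qquad\sum_{j=0}^tf(j)\ge\frac{(t+1)f(t)}{\mu_t+1}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Each $\binom ti$ is nondecreasing and convex on the integers $t\ge0$. Moreover, $f(t)/h(t)=1+\binom t{k-1}/h(t)$. The last fraction is zero for $t<k-1$. It increases afterwards, because $\binom ti/\binom t{k-1}$ decreases with $t$ for each $i\le k-2$.

(b) Let $X$ be the size of a uniformly random subset of $\{1,\dots,t\}$ with at most $d=\min\{k-1,t\}$ elements. Since $i\binom ti=t\binom{t-1}{i-1}$, we have $\Ex X=\mu_t$. Since $\binom ti\le\binom t{d-i}$ for $i\le d/2$, we have $\Ex X\ge d/2$. Finally,
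\[
\sum_{j=0}^tf(j)=\sum_{i=0}^{k-1}\binom{t+1}{i+1}=(t+1)f(t)\,\Ex\frac1{X+1},
\]
and Jensen's inequality gives the second claim.
\end{proof}

The next lemma is the $k$-wise Diaconis--Graham inequality. Its middle term is the $k$-wise Spearman distance of~\cite{GPS}.

\begin{lemma}[{\cite[Lemma 3]{GPS}}]\label{lem:DG}
For all rankings $r,r'$, we have $\delta(r,r')\le\|\varphi_r-\varphi_{r'}\|_1\le2\delta(r,r')$.
\end{lemma}

For positive functions $y,z$ on $C$, put
\[
H(y,z)=\sum_{c\in C}\Bigl(\sqrt{y(c)}-\sqrt{z(c)}\Bigr)^2 .
\]
Each summand is at most $|y(c)-z(c)|$, and $H(x,z)\le2H(x,y)+2H(y,z)$.

\begin{lemma}\label{lem:sort}
If $\pi$ ranks the candidates by nonincreasing $z$, then for every ranking $r$,
\[
\|\varphi_\pi-\varphi_r\|_1\le2\|z-\varphi_r\|_1\qquad\text{and}\qquad H(\varphi_\pi,\varphi_r)\le4H(z,\varphi_r).
\]
\end{lemma}
\begin{proof}
Matching two lists of reals in sorted order minimizes both their $\ell_1$ distance and their $\ell_2$ distance. Hence $\|\varphi_\pi-z\|_1\le\|\varphi_r-z\|_1$ and $H(\varphi_\pi,z)\le H(\varphi_r,z)$. Now apply the triangle inequalities.
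\end{proof}

\subsection{Related Work}

\paragraph{Hardness.}
The problem 2-KAP-DEC is NP-complete~\cite{BTT}, even with four voters~\cite{DKNS}. Peters~\cite{Peters} and Madarasi~\cite{Madarasi} recently settled the case of three voters, and NP-completeness is now known for every fixed $n\ge3$ \cite[Section 6.4]{Madarasi}. The padding argument of Gilbert et al.\ \cite[Theorem 1]{GPS} transfers these results to constant $k$. Our Lemma~\ref{lem:pad} is their argument with the dependence on $k$ made explicit. Majority rules for setwise consensus rankings are studied by Phung and Hamel~\cite{PH}.

\paragraph{Unavailable candidates.}
In the model of Lu and Boutilier~\cite{LB}, each candidate is absent independently with probability $p$. One minimizes the expected number of voters whose top choice among the remaining candidates differs from that of the output ranking. The case $p=1/2$ is $k$-KAP with $k=m$. Lu and Boutilier conjectured that their problem is NP-hard (see also the account in~\cite{GPS}). It contains the Kemeny problem when $p$ may approach 1 with the instance size, but this gives no information about a fixed $p$.

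\paragraph{Approximation.}
Schemes are known at the two ends of the range of $k$. For $k=2$ there is the PTAS of Kenyon-Mathieu and Schudy~\cite{KMS}, which we use as a subroutine. For $k=m$ there is the PTAS of Lu and Boutilier, extended to further weights by Aveni, Crippa and Principi~\cite{ACP}. The latter two truncate the ranking and rely on a fast decay of the position weights, which fails for constant $k$. The schemes of Karpinski and Schudy~\cite{KS} concern fragile ranking constraints. Top-choice constraints on three or more candidates are not fragile, as exchanging the last two candidates leaves them satisfied.

Two further ingredients of our scheme come from earlier work. Mathieu and Mauras~\cite{MM} aggregate top-lists by cutting the candidates into intervals of comparable scores and running the algorithm of~\cite{KMS} on each interval; we use the same device. The reduction to a constant number of voters is an instance of uniform sampling for $\ell_1$ medians, for which see Carmel and Krauthgamer~\cite{CK1,CK2}.

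\section{Computational Complexity of $k$-KAP}\label{sec:complexity}

\subsection{The Case $k=m$}

For $p\in(0,1)$, put
\[
A_p(r)=\sum_v\sum_{c\in C}p^{|\Ab_r(c)\cup\Ab_v(c)|}.
\]
In the unavailable candidate model, $r$ and $v$ both choose $c$ exactly when $c$ is present and all of $\Ab_r(c)\cup\Ab_v(c)$ is absent. The expected number of disagreements is therefore $n(1-p^m)-(1-p)A_p(r)$. Likewise, for $k=m$ we have $\cost(r)=n(2^m-1)-2^{m-1}A_{1/2}(r)$.

Late positions have exponentially small weight, so a reduction must keep many choices for the early positions exactly tied. In our profile, the tied choices are the cliques of a regular graph.

\begin{theorem}\label{thm:km}
For every fixed rational $p\in(0,1)$, it is NP-complete to decide, given a profile and a rational $\Theta$, whether some ranking $r$ has $A_p(r)\ge\Theta$. In particular, $k$-KAP-DEC with $k=m$ is NP-complete.
\end{theorem}
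\begin{proof}
Membership in NP is clear. \textsc{Independent Set} is NP-complete on cubic graphs~\cite{GJ}, so \textsc{Clique} is NP-complete on regular graphs. Let $G_0$ be a regular graph on $N_0$ vertices, in which we seek a clique of size $K$, with $1\le K\le N_0$. Let $L\ge3$ be the least integer with
\[
2(LN_0)^5p^L<1-p,
\]
so that $L=O(\log(2N_0))$. Form $G$ by replacing each vertex of $G_0$ with a clique of size $L$, and each edge with a complete bipartite graph. Then $G$ has $N=LN_0$ vertices and is $\Delta$-regular for some $\Delta\ge2$. Its clique number is $L$ times that of $G_0$. Put $Q=LK\le N$.

\medskip
\emph{The profile.} There is one voter for each ordered pair $(a,b)$ of adjacent vertices of $G$. The candidates are the vertices of $G$, together with $Q$ new \emph{dummies} for each voter. Voter $(a,b)$ ranks $a$ first, $b$ second, her own dummies next, and then all other candidates in any order. Thus $n\le N^2$ and $m\le2N^3$. Set
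\[
u_t=(1+p)\Delta+(1-p)t,\qquad\Theta=\sum_{t=0}^{Q-1}p^tu_t .
\]

\emph{The score of a ranking.} Let $r$ be $c_0\succ c_1\succ\cdots$. Call a term $(v,c)$ of $A_p(r)$ \emph{main} if $c$ is among the first $Q$ candidates of $r$ and among the first $Q+2$ of $r_v$. Every other term is at most $p^Q$. The other terms therefore sum to at most
\begin{equation}\label{eq:tail}
2N^5p^Q<(1-p)p^{Q-L}.
\end{equation}
Let $t<Q$. Suppose that $c_t$ is a vertex with $e_t$ neighbors among $c_0,\dots,c_{t-1}$. Each of the $\Delta$ voters who rank it first contributes $p^t$. A voter $(a,c_t)$ contributes $p^t$ if $a\succ_rc_t$, and $p^{t+1}$ otherwise. The main terms of $c_t$ thus sum to
\[
p^t\bigl(\Delta+e_t+p(\Delta-e_t)\bigr)=p^t\bigl(u_t-(1-p)(t-e_t)\bigr).
\]
If $c_t$ is a dummy, it has a single main term, which is at most $p^t\le p^t(u_t-1)$. Hence the main terms of $c_t$ sum to $p^tu_t$ if $c_t$ is a vertex with $e_t=t$, and to at most $p^tu_t-(1-p)p^t$ in all other cases.

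\medskip
\emph{Correctness.} If $G_0$ has a clique of size $K$, rank a clique of $G$ of size $Q$ first. This gives $A_p(r)\ge\Theta$. Otherwise every clique of $G$ has size at most $Q-L$, so in any ranking the candidates $c_0,\dots,c_{Q-L}$ do not form a clique. The main terms then sum to at most $\Theta-(1-p)p^{Q-L}$, and~\eqref{eq:tail} gives $A_p(r)<\Theta$.
\end{proof}

\subsection{Arbitrary Values of $k$}

Theorem~\ref{thm:km} will take care of large $k$, and the following lemma of small $k$.

\begin{lemma}\label{lem:pad}
Consider an instance of 2-KAP-DEC with $n$ voters, $m_0$ candidates and threshold $\tau$. Append $\lambda\ge4knm_0^3$ new candidates to the bottom of every vote, in the same order. The instance is positive if and only if the new profile has $k$-wise optimum at most $h(\lambda)(\tau+1)-1$.
\end{lemma}
\begin{proof}
Every consensus ranking ends with the new candidates in their common order \cite[Lemma 1]{GPS}. Let $r$ be a ranking of this form, and let $I<nm_0^2$ be its total number of pairwise disagreements with the voters. Writing the differences of $f$ in~\eqref{eq:formula} as sums of increments shows that $\cost(r)$ is a sum of $I$ terms $h(t)$ with $\lambda\le t\le\lambda+m_0$. For $t\ge\lambda$ and $i\le k-2$,
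\[
\binom{t+1}i\Big/\binom ti=1+\frac i{t+1-i}\le1+\frac{2k}\lambda .
\]
Hence $h(\lambda+m_0)/h(\lambda)\le e^{2km_0/\lambda}\le1+1/(nm_0^2)$. It follows that $h(\lambda)I\le\cost(r)<h(\lambda)(I+1)$, which proves the lemma.
\end{proof}

Call a function $k(m)$ \emph{admissible} if it is computable in time polynomial in $m$ and satisfies $2\le k(m)\le m$ for all $m\ge2$. As in~\cite{GPS}, the \emph{range} of a candidate is one plus the difference between its largest and smallest rank in the profile.

\begin{theorem}\label{thm:all}
For every admissible function $k(m)$, the problem $k$-KAP-DEC with $k=k(m)$ is NP-complete, even on profiles whose average range is at most 2.
\end{theorem}
\begin{proof}
Given a 3-SAT formula, compute two equivalent instances. The first is an instance of 2-KAP-DEC with $m_0$ candidates and $n_0$ voters. The second, given by Theorem~\ref{thm:km}, has $m_1$ candidates and counts all their subsets. Put $m=m_1^2+5m_1n_0m_0^3$ and compute $k=k(m)$.

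If $k<m_1$, then $m-m_0\ge4kn_0m_0^3$. We pad the first instance to $m$ candidates by Lemma~\ref{lem:pad}.

If $k\ge m_1$, we add $m-m_1$ candidates to the \emph{top} of every vote of the second instance, in the same order. All sets of old candidates are still counted. The other sets cause no disagreement when the new candidates are ranked first in their common order. The optimum is therefore unchanged.

In both cases each new candidate has range 1, and the ranges of the old candidates sum to at most $\max\{m_0,m_1\}^2\le m$.
\end{proof}

\subsection{A Fixed Number of Voters}

The reduction of Theorem~\ref{thm:km} uses many voters. We now show that a bounded number would not suffice, unless $\mathrm P=\mathrm{NP}$. The reason is that each candidate of a consensus ranking must be ranked high, among the candidates not yet placed, by at least one voter. This fact is also needed in Section~\ref{sec:scheme}.

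\begin{lemma}\label{lem:leader}
Let $S$ be a nonempty suffix of a consensus ranking $r^*$, and let $c=\tp_{r^*}(S)$. Some voter $v$ satisfies
\[
f\bigl(|S\cap\Bel_v(c)|\bigr)\ge\frac{f(|S|-1)}{9n}.
\]
In particular, $\varphi_{r^*}(c)\le9n\max_v\varphi_v(c)$ for every candidate $c$.
\end{lemma}
\begin{proof}
Put $t=|S|-1$. The case $t=0$ is trivial, so let $t\ge1$. For $a\in S$ let $x_{a,v}=|\Bel_{r^*}(a)\cap\Bel_v(a)|\le t$, and let $s=\sum_vf(x_{c,v})$. It suffices to prove $s\ge f(t)/9$. By~\eqref{eq:chain}, the order of $S$ in $r^*$ maximizes $A=\sum_v\sum_{a\in S}f(x_{a,v})$. We bound $Z=\sum_v\sum_{a\in S}h(x_{a,v})$ from both sides.

Split $Z$ into three parts.
\begin{itemize}
\item Terms with $a\succ_vc$. Moving $c$ to the last position raises each such $x_{a,v}$ by one, which adds $h(x_{a,v})$ to $A$. The move loses at most $s$. By optimality, these terms sum to at most $s$.
\item Terms with $c\succ_va$. Here $x_{a,v}\le|S\cap\Bel_v(a)|$, and for fixed $v$ these bounds are $0,1,\dots,x_{c,v}-1$. As $\sum_{j<x}h(j)\le f(x)$, these terms sum to at most $s$.
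\item Terms with $a=c$. They sum to at most $s$ because $h\le f$.
\end{itemize}
Thus $Z\le3s$. On the other hand, ordering $S$ as the first voter does shows that $A\ge\sum_{j\le t}f(j)$. Lemma~\ref{lem:f} gives
\[
Z\ge\frac{h(t)}{f(t)}A\ge\frac{(t+1)h(t)}{\mu_t+1}\ge\frac{t\,h(t-1)}{\mu_t+1}=\frac{\mu_t}{\mu_t+1}f(t)\ge\frac{f(t)}3.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:fixed}
The problem $k$-KAP can be solved in time $m^{O((m/k)\,n\log(2n))}$. For a fixed number $n\ge3$ of voters and an admissible function $k(m)$, the problem $k$-KAP-DEC is:
\begin{enumerate}
\item[(a)] NP-complete if, for some $\varepsilon>0$, we have $k(m)\le m^{1-\varepsilon}$ for all large $m$;
\item[(b)] solvable in time $2^{m^{o(1)}}$ if $k(m)=m^{1-o(1)}$, and then not NP-hard unless the Exponential Time Hypothesis fails;
\item[(c)] solvable in polynomial time if $k(m)=\Omega(m)$.
\end{enumerate}
\end{theorem}
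\begin{proof}
By Lemma~\ref{lem:f}(b), for $1\le t\le m$,
\[
\frac{f(t-1)}{f(t)}=1-\frac{\mu_t}t\le1-\frac{k-1}{2m}.
\]
Let $L=\lfloor2m\ln(9n)/(k-1)\rfloor$, and let $r^*$ be a consensus ranking. By Lemma~\ref{lem:leader}, we can assign to each candidate $c$ a voter $v$ with $|\Bel_{r^*}(c)\cap\Ab_v(c)|\le L$.

Let $P$ be a prefix of $r^*$. For a voter $v$, let $c$ be her least preferred candidate among those of $P$ to which she is assigned, and let $P_v=P\cap(\Ab_v(c)\cup\{c\})$. If there is no such candidate, let $P_v=\emptyset$. Then $P=\bigcup_vP_v$. Since $C\setminus P\subseteq\Bel_{r^*}(c)$, the set $P_v$ is a prefix of $r_v$ with at most $L$ candidates removed.

There are at most $(m+1)^{n(L+1)}$ unions of this form. List their complements, which include all suffixes of $r^*$. Whenever $S$ and $S\setminus\{c\}$ are both listed, with $c\in S$, join them by an arc of length $\len(c,S\setminus\{c\})$. By~\eqref{eq:chain}, a shortest path from $C$ to $\emptyset$ is a consensus ranking.

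This proves the time bound, hence~(c) and the time bound in~(b). NP-hardness in case~(b) would give a subexponential algorithm for 3-SAT. For~(a), take an instance of 2-KAP-DEC with $n$ voters and $m_0$ candidates; this problem is NP-complete~\cite{Madarasi}. Choose a sufficiently large $m$, polynomial in $m_0$, with $m^\varepsilon\ge8nm_0^3$. Then $m-m_0\ge m/2\ge4k(m)nm_0^3$, and Lemma~\ref{lem:pad} applies.
\end{proof}

For $n\le2$, every input ranking is optimal by the triangle inequality.

\section{An Efficient Approximation Scheme}\label{sec:scheme}

The scheme rests on the following result.

\begin{theorem}[Kenyon-Mathieu and Schudy~\cite{KMS}]\label{thm:KMS}
Let $\beta\in(0,1]$. Suppose that nonnegative weights on the ordered pairs of a set $B$ satisfy $\beta\le w(a,b)+w(b,a)\le1$ for all $a\ne b$. There is a randomized algorithm whose output ranking $\rho$ of $B$ has expected weight $\sum_{b\succ_\rho a}w(a,b)$ at most $1+\beta$ times the minimum. Its expected running time is a function of $\beta$ times a fixed polynomial in the input size. For each fixed $\beta$, the same ratio can be achieved deterministically in polynomial time.
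\end{theorem}

We first show that a near-optimal ranking is close to a \emph{canonical} ranking, and that canonical rankings have few suffixes in total. We then cut this canonical ranking into blocks on which $f$ is almost linear, so that Theorem~\ref{thm:KMS} applies to each block. The resulting running time depends badly on $n$, and we remove this dependence at the end by sampling.

Fix $\beta\le1/10$ with $1/\beta$ an integer, and set
\[
\eta=\frac{\beta^2}{3600\,n},\qquad\gamma=\eta^2,\qquad J=\frac{9n}\gamma .
\]
The letter $g$ denotes a function of the indicated arguments only, which may change between occurrences.

\subsection{Canonical Rankings}

Let $M(c)=\max_v\varphi_v(c)$ and $\psi_v(c)=\max\{\varphi_v(c),\gamma M(c)\}$. Partition $C$ into \emph{types} according to the vector $(\lfloor\log_{1+\gamma}\psi_v(c)\rfloor)_v$. Write $T(c)$ for the type of $c$, and $M_T=\max_{c\in T}M(c)$. Within a type, each $\psi_v$ varies by a factor of at most $1+\gamma$, and so does $M=\max_v\psi_v$. Since $0\le\psi_v-\varphi_v\le\gamma M$, all $a,b\in T$ and all voters $v$ satisfy
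\begin{equation}\label{eq:type}
M_T\le2M(a),\qquad|M(a)-M(b)|\le\gamma M_T,\qquad|\varphi_v(a)-\varphi_v(b)|\le2\gamma M_T .
\end{equation}

A \emph{labelling} is a map $\ell:C\to\{0,\dots,J\}$. It gives each candidate the \emph{key}
\[
z_\ell(c)=\begin{cases}M(c)&\text{if }\ell(c)=0,\\ \ell(c)\,\gamma M_{T(c)}&\text{otherwise.}\end{cases}
\]
Fix a reference order on $C$. Let $\Gamma$ consist of $0$ and of the integers $\lceil(1+\eta)^i\rceil\le m$ with $i=0,1,2,\dots$

\begin{definition}
A labelling is \emph{canonical} if, for each type, there are $q_1,\dots,q_J\in\Gamma$ such that its first $q_1$ members in the reference order have label $1$, the next $q_2$ have label $2$, and so on, and the remaining members have label $0$. A ranking is \emph{canonical} if it sorts the candidates by nonincreasing $z_\ell$ for some canonical $\ell$, with ties broken by the reference order.
\end{definition}

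\begin{lemma}\label{lem:family}
A family $\mathcal F$ of at most $g(n,\beta)m^2$ subsets of $C$ that contains every suffix of every canonical ranking can be listed in time $g(n,\beta)m^{O(1)}$.
\end{lemma}
\begin{proof}
To describe a nonempty suffix, choose its highest candidate and the key $\theta$ of that candidate. There are at most $m(J+1)$ choices. All keys in a type $T$ lie in $[\gamma M_T,9nM_T]$. So $T$ is contained in the suffix if $9nM_T<\theta$, and is disjoint from it if $\gamma M_T>\theta$.

The members of any other type satisfy $\gamma\theta/(18n)\le\psi_v(c)\le\theta/\gamma$ for all $v$. There are therefore at most $R=(2+\log_{1+\gamma}(18n/\gamma^2))^n$ other types. Their numbers $q_1,\dots,q_J$ determine the suffix, and we enumerate all $|\Gamma|^{JR}$ or fewer possibilities. Finally, $|\Gamma|\le2+2\eta^{-1}\ln m$, and $JR$ depends only on $n$ and $\beta$. Hence $|\Gamma|^{JR}\le g(n,\beta)m$.
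\end{proof}

The next lemma is the main step. Candidates of the same type are almost interchangeable. We exchange only a number of them proportional to the number placed far from $M$ by a consensus ranking, so that the error can be charged to $\OPT$.

\begin{lemma}\label{lem:structure}
There are a ranking $\tilde r$ and a canonical ranking $\pi$ such that
\[
\cost(\tilde r)\le(1+16n\eta)\,\OPT\qquad\text{and}\qquad H(\varphi_\pi,\varphi_{\tilde r})\le112\,\eta\,\OPT.
\]
\end{lemma}
\begin{proof}
Let $r^*$ be a consensus ranking. Put $\varphi^*=\varphi_{r^*}$, $e(c)=|M(c)-\varphi^*(c)|$ and $E=\sum_ce(c)$. By Lemma~\ref{lem:DG},
\[
E\le\sum_v\|\varphi_v-\varphi^*\|_1\le2\,\OPT.
\]
Call $c$ \emph{far} if $e(c)>\eta M(c)$. By~\eqref{eq:type}, every far candidate satisfies
\begin{equation}\label{eq:far}
\gamma M_{T(c)}\le2\eta^2M(c)\le2\eta\,e(c).
\end{equation}

\emph{A labelling that approximates $\varphi^*$.} For a far candidate $c$, let $j(c)=\lceil\varphi^*(c)/(\gamma M_{T(c)})\rceil$. Lemma~\ref{lem:leader} gives $1\le j(c)\le J$. Group the far candidates by the pair $(T(c),j(c))$. For a group of size $q$, there is $q'\in\Gamma$ with $q/(1+\eta)\le q'\le q$. \emph{Keep} the $q'$ members of the group with the largest $e(c)$. The far candidates that are not kept have total $e$-value at most $\eta E$.

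Let $\ell(c)=j(c)$ for kept candidates and $\ell(c)=0$ for all others. The contribution of $c$ to $H(z_\ell,\varphi^*)$ is at most:
\begin{itemize}
\item $e(c)^2/M(c)\le\eta\,e(c)$, if $c$ is not far;
\item $\gamma M_{T(c)}\le2\eta\,e(c)$, if $c$ is kept;
\item $e(c)$, if $c$ is far but not kept.
\end{itemize}
Hence $H(z_\ell,\varphi^*)\le3\eta E$.

\medskip
\emph{Making the labelling canonical.} Let $\ell'$ be the canonical labelling that uses each label in each type as often as $\ell$ does. There is a type-preserving permutation $\sigma$ of $C$ with $\ell'\circ\sigma=\ell$ that fixes every candidate labelled $0$ by both $\ell$ and $\ell'$. In each type, $\sigma$ moves at most twice as many candidates as were kept. By~\eqref{eq:far},
\begin{equation}\label{eq:moved}
\sum_{c:\,\sigma(c)\ne c}\gamma M_{T(c)}\le4\eta E .
\end{equation}
Define $\tilde r$ by $\varphi_{\tilde r}\circ\sigma=\varphi^*$, and define rankings $r'_v$ by $\varphi_{r'_v}=\varphi_v\circ\sigma$. Renaming the candidates gives $\delta(\tilde r,r_v)=\delta(r^*,r'_v)$. By Lemma~\ref{lem:DG}, \eqref{eq:type} and~\eqref{eq:moved},
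\[
\delta(r'_v,r_v)\le\|\varphi_v\circ\sigma-\varphi_v\|_1\le8\eta E .
\]
Thus $\cost(\tilde r)\le\OPT+8n\eta E$, which proves the first inequality.

The keys $z_{\ell'}(\sigma(c))$ and $z_\ell(c)$ can differ only if $\sigma(c)\ne c$ and $\ell(c)=0$. They then differ by $|M(\sigma(c))-M(c)|\le\gamma M_{T(c)}$. So $H(z_{\ell'}\circ\sigma,z_\ell)\le4\eta E$, and
\[
H(z_{\ell'},\varphi_{\tilde r})=H(z_{\ell'}\circ\sigma,\varphi^*)\le2(4\eta E+3\eta E)=14\eta E .
\]
Let $\pi$ be the canonical ranking of $\ell'$. Lemma~\ref{lem:sort} gives $H(\varphi_\pi,\varphi_{\tilde r})\le56\eta E\le112\eta\,\OPT$.
\end{proof}

\subsection{Narrow Blocks}

A pair of sets $S\supsetneq D$ is \emph{narrow} if $f(|S|-1)\le(1+\beta)f(|D|)$. A chain from $C$ to $\emptyset$ is narrow if all its consecutive pairs are. The quantity $H$ bounds the price of forcing one ranking to respect a narrow chain of another.

\begin{lemma}\label{lem:cut}
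For all rankings $\pi$ and $r$, there is a ranking $r'$ such that $\pi$ and $r'$ have a common narrow chain of suffixes and $\delta(r,r')\le(32/\beta)H(\varphi_\pi,\varphi_r)$.
\end{lemma}
\begin{proof}
Draw $U$ uniformly from $[0,1)$, and split the positive reals into the cells
\[
\bigl[(1+\beta)^{j+U},(1+\beta)^{j+1+U}\bigr),\qquad j\in\mathbb Z .
\]
Grouping the candidates by the cell that contains $\varphi_\pi(c)$ gives the blocks of a narrow chain of suffixes of $\pi$. Let $y(c)$ be the point nearest to $\varphi_r(c)$ in the closure of that cell. Obtain $r'$ from $\pi$ by sorting each block by nonincreasing $y$. Then all of $r'$ is sorted by $y$, so $\delta(r,r')\le2\|y-\varphi_r\|_1$ by Lemmas~\ref{lem:DG} and~\ref{lem:sort}.

Fix $c$, and let $a\ge b$ be the two numbers $\varphi_\pi(c)$ and $\varphi_r(c)$. Put $u=\ln(a/b)$. We always have $|y(c)-\varphi_r(c)|\le a-b$, and this difference is zero if $a$ and $b$ lie in the same cell. They lie in different cells with probability
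\[
\min\Bigl\{1,\frac u{\ln(1+\beta)}\Bigr\}\le\frac2\beta\min\{1,u\}\le\frac4\beta(1-e^{-u})=\frac4\beta\cdot\frac{a-b}a .
\]
Therefore
\[
\Ex|y(c)-\varphi_r(c)|\le\frac4\beta\cdot\frac{(a-b)^2}a\le\frac{16}\beta\bigl(\sqrt a-\sqrt b\bigr)^2 .
\]
Sum over $c$, and choose a value of $U$ for which the sum is at most its expectation.
\end{proof}

\begin{lemma}\label{lem:block}
Let $S\supsetneq D$ be narrow, and let $B=S\setminus D$. With one call to the algorithm of Theorem~\ref{thm:KMS}, we can compute a ranking $\hat\rho$ of $B$ such that, for every ranking $\rho$ of $B$,
\[
\Ex\len(\hat\rho,D)\le(1+\beta)\Bigl(\len(\rho,D)+2\beta\,h(|D|)\sum_v\kappa(\rho,r_v|_B)\Bigr).
\]
\end{lemma}
\begin{proof}
Put $d=|D|$. For $a\in B$, let $d_{a,v}=|D\cap\Bel_v(a)|\le d$ and $Y_{a,v}=|B\cap\Bel_v(a)|$. Let $i_{a,v}$ be the number of $b\in B$ with $a\succ_vb$ and $b\succ_\rho a$. Then $\len(\rho,D)=\Lambda+\loss(\rho)$, where
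\begin{align*}
\Lambda&=\sum_v\sum_{a\in B}\bigl[\varphi_v(a)-f(d_{a,v}+Y_{a,v})\bigr],\\
\loss(\rho)&=\sum_v\sum_{a\in B}\bigl[f(d_{a,v}+Y_{a,v})-f(d_{a,v}+Y_{a,v}-i_{a,v})\bigr].
\end{align*}
The number $\Lambda$ is nonnegative and does not depend on $\rho$. Each bracket of $\loss(\rho)$ is a sum of $i_{a,v}$ increments $h(d_{a,v}+j)$ with $0\le j<|B|$. These satisfy
\begin{equation}\label{eq:linear}
0\le h(d_{a,v}+j)-h(d_{a,v})\le h(d+j)-h(d)\le\beta h(d).
\end{equation}
The middle inequality is the convexity of $h$. The last holds because $h(d+j)/h(d)\le f(d+j)/f(d)\le1+\beta$, by Lemma~\ref{lem:f}(a) and narrowness.

Define integer weights by
\[
\omega_{a,v}=1+\Bigl\lceil\frac{h(d_{a,v})}{\beta h(d)}\Bigr\rceil,\qquad w(a,b)=\sum_{v:\,a\succ_vb}\omega_{a,v},
\]
and let $W(\rho)=\beta h(d)\sum_{b\succ_\rho a}w(a,b)=\beta h(d)\sum_{v,a}i_{a,v}\,\omega_{a,v}$. By~\eqref{eq:linear}, the number $\beta h(d)\omega_{a,v}$ exceeds each of the corresponding increments by an amount in $[0,2\beta h(d)]$. Hence
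\[
\loss(\rho)\le W(\rho)\le\loss(\rho)+2\beta h(d)\sum_v\kappa(\rho,r_v|_B).
\]
Since $2\le\omega_{a,v}\le2/\beta$, we have $2n\le w(a,b)+w(b,a)\le2n/\beta$. After scaling, Theorem~\ref{thm:KMS} gives $\hat\rho$ with $\Ex\loss(\hat\rho)\le\Ex W(\hat\rho)\le(1+\beta)W(\rho)$. Adding $\Lambda$ completes the proof.
\end{proof}

\subsection{The Algorithm}

\begin{proposition}\label{prop:few}
A ranking of expected cost at most $(1+12\beta)\OPT$ can be computed in expected time $g(n,\beta)m^{O(1)}$. For fixed $n$ and $\beta$, the same ratio can be achieved deterministically in polynomial time.
\end{proposition}
\begin{proof}
Build a digraph on the family $\mathcal F$ of Lemma~\ref{lem:family}. For each narrow pair $S\supsetneq D$ in $\mathcal F$, compute $\hat\rho$ by Lemma~\ref{lem:block}, and add an arc from $S$ to $D$ of length $\len(\hat\rho,D)$. Find a shortest path from $C$ to $\emptyset$ and concatenate the rankings along it. By~\eqref{eq:chain}, the cost of the output is the length of this path.

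Take $\tilde r$ and $\pi$ from Lemma~\ref{lem:structure}, and apply Lemma~\ref{lem:cut} to them. We obtain a ranking $r'$ with a narrow chain of suffixes $S_0,\dots,S_q$, all in $\mathcal F$, and
\[
\cost(r')\le\cost(\tilde r)+n\,\delta(\tilde r,r')\le\Bigl(1+16n\eta+\frac{3584\,n\eta}\beta\Bigr)\OPT\le(1+\beta)\OPT .
\]
Let $B_1,\dots,B_q$ be the blocks of this chain. We claim that every voter $v$ satisfies
\begin{equation}\label{eq:charge}
\sum_{i=1}^qh(|S_i|)\,\kappa(r'|_{B_i},r_v|_{B_i})\le4\,\delta(r',r_v).
\end{equation}
Obtain $r''$ from $r'$ by ordering each block as $v$ does. By Lemma~\ref{lem:DG} for $k=2$, the distance $\kappa(r'|_{B_i},r_v|_{B_i})$ is at most the total displacement of the members of $B_i$ between $r'$ and $r''$. The values of consecutive positions in $B_i$ differ by at least $h(|S_i|)$. So the left side of~\eqref{eq:charge} is at most $\|\varphi_{r'}-\varphi_{r''}\|_1$. Sorting a block by $\varphi_v$ does not increase the $\ell_1$ distance to $\varphi_v$. Hence $\|\varphi_{r'}-\varphi_{r''}\|_1\le2\|\varphi_{r'}-\varphi_v\|_1\le4\delta(r',r_v)$, as claimed.

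By Lemma~\ref{lem:block}, \eqref{eq:chain} and~\eqref{eq:charge}, the path $S_0,\dots,S_q$ has expected length at most
\[
(1+\beta)(1+8\beta)\cost(r')\le(1+\beta)^2(1+8\beta)\OPT\le(1+12\beta)\OPT .
\]
The algorithm makes at most $|\mathcal F|^2$ calls to Theorem~\ref{thm:KMS}. The values of $f$ and $h$ have $O(m)$ bits whatever $k$ is, so the time bound is uniform in $k$. The deterministic version of Theorem~\ref{thm:KMS} gives the second claim.
\end{proof}

It remains to reduce the number of voters. Sampling results of the following kind are known~\cite{CK1,CK2}. We include a proof of the form we need.

\begin{lemma}\label{lem:sample}
Let $\alpha\le1/10$ with $1/\alpha$ an integer. Draw $\alpha^{-2}$ voters uniformly and independently. Let $r$ be a random ranking whose expected cost on the sample, given the sample, is at most $1+\alpha$ times the optimum for the sample. Then $\Ex\cost(r)\le(1+7\alpha)\OPT$.
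\end{lemma}
\begin{proof}
Below, $S$ ranges over the nonempty sets of size at most $k$. Let $p_{S,c}$ and $\hat p_{S,c}$ be the fractions of voters who choose $c$ from $S$, in the profile and in the sample. The average costs of $r$ are
\[
F(r)=\sum_S(1-p_{S,\tp_r(S)})\qquad\text{and}\qquad\hat F(r)=\sum_S(1-\hat p_{S,\tp_r(S)}).
\]
Let $r^*$ be a consensus ranking of the full profile, and put $F^*=F(r^*)$ and $X=\sum_{S,c}(\hat p_{S,c}-p_{S,c})^2$. Then
\[
\Ex X=\alpha^2\sum_S\Bigl(1-\sum_cp_{S,c}^2\Bigr)\le\alpha^2\sum_S\bigl(1-p_{S,\tp_{r^*}(S)}^2\bigr)\le2\alpha^2F^* .
\]
Only the sets on which $r$ and $r^*$ disagree contribute to $F(r)-F^*$ and to $\hat F(r)-\hat F(r^*)$. There are $\delta(r,r^*)\le F(r)+F^*$ such sets, and each involves two distinct pairs $(S,c)$. Applying $|x|\le\alpha+x^2/(4\alpha)$ to $x=\hat p_{S,c}-p_{S,c}$ for these pairs gives
\[
F(r)-F^*\le\hat F(r)-\hat F(r^*)+2\alpha\bigl(F(r)+F^*\bigr)+\frac X{4\alpha}.
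\]
By assumption, $\Ex[\hat F(r)-\hat F(r^*)]\le\alpha\,\Ex\hat F(r^*)=\alpha F^*$. Thus $(1-2\alpha)\Ex F(r)\le(1+\frac72\alpha)F^*$, which implies the claim for $\alpha\le1/10$.
\end{proof}

\begin{theorem}\label{thm:scheme}
There is a randomized algorithm that, given a profile, an integer $k$ with $2\le k\le m$ and $\varepsilon>0$, returns a ranking of expected cost at most $(1+\varepsilon)\OPT$ in expected time $g(\varepsilon)(nm)^{O(1)}$. For each fixed $\varepsilon>0$, there is also a deterministic $(1+\varepsilon)$-approximation algorithm that runs in time polynomial in $n$ and $m$. Neither time bound depends on $k$.
\end{theorem}
\begin{proof}
Let $1/\alpha=\max\{10,\lceil7/\varepsilon\rceil\}$. Sample $\alpha^{-2}$ voters and apply Proposition~\ref{prop:few} to the sample, with $\beta=\alpha/12$. Lemma~\ref{lem:sample} gives the ratio, and the number of sampled voters depends on $\varepsilon$ only.

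For the second claim, run the deterministic algorithm of Proposition~\ref{prop:few} on each of the $n^{\alpha^{-2}}$ possible samples, and return the output of least cost on the full profile. By Lemma~\ref{lem:sample}, the average cost of these outputs is at most $(1+\varepsilon)\OPT$.
\end{proof}

Unless $\mathrm P=\mathrm{NP}$, no deterministic scheme for all $k$ runs in time polynomial in $n$, $m$ and $1/\varepsilon$. Indeed, for constant $k$ the problem is NP-hard and its optimum is a polynomially bounded integer.

\section{Conclusion}

With an unrestricted number of voters, the decision version of the $k$-wise Kemeny aggregation problem is NP-complete for every admissible $k(m)$, including the case $k=m$ left open in~\cite{GPS}. The problem nevertheless has an approximation scheme whose running time is independent of $k$. With a fixed number $n\ge3$ of voters, the growth of $k$ matters: the problem is hard for $k\le m^{1-\varepsilon}$ and polynomial for $k=\Omega(m)$.

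Two questions remain. Our exact algorithm is only quasi-polynomial for fixed $n$ and $k$ of order $m/\log m$, and we do not know whether this case is polynomial. Also, the function $g$ in Theorem~\ref{thm:scheme} is far too large for practical use, and it would be useful to reduce it to a single exponential in a power of $1/\varepsilon$.

\end{document}
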